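# In-context classification: Exact pretraining limits under a query symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Rysmakhanov, Letey, Lu, Zavatone-Veth and Pehlevan predicted the error of a linear-attention classifier pretrained by ridge logistic regression on $n\propto d^2$ prompts of length $\ell\propto d$, with Gaussian covariates and logistic teachers. We determine how far any architecture, loss or optimiser can improve on this, provided that training is invariant under a group of rotations of the query.

For the full orthogonal group, we compute the smallest limiting cross-entropy and classification error at every value of $n/d^2$. A polynomial-time learner comes arbitrarily close to both. Even with the same features, the optimum is strictly better than the prediction for every ridge penalty, and as $n/d^2\to\infty$ it has at most half the anisotropy. For signed permutations, the symmetry of Adam, the optimal error jumps from chance to its infinite-data value at an explicit multiple of $d\log d$ prompts. Both results follow from one formula, which we prove for every closed subgroup of $O(d)$. The bounds do not cover identity initialisation or weights shared between query and context.

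## 1 Introduction

A model that learns in context answers a query by comparing it with the labelled examples in its prompt. How to make this comparison must itself be learned, from finitely many pretraining prompts. For linear attention, the cost of doing so has been studied in several solvable settings (Wu et al., 2024; Lu et al., 2025; Letey et al., 2026). Rysmakhanov et al. (2026) treat binary classification. Their cavity calculation traces the noise from finite pretraining to the anisotropy of the learned attention matrix, and they observe numerically that it decays roughly like $d^2/n$.

Such calculations describe particular estimators, so they do not say how much of the cost is avoidable. Without a restriction, all of it is: an attention matrix set to the identity needs no training. The natural restriction is that the learner is not told how the coordinates of the query line up with those of the context. For example, suppose that the query is read through its own Gaussian-initialised matrix, trained by gradient descent. Then rotating all queries has no effect on the distribution of the predictions. Symmetries of this kind have been used to bound the order of the sample size in other learning problems (Ng, 2004; Li et al., 2021; Abbe and Boix-Adserà, 2022).

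To obtain exact errors, we must solve a generalised linear model whose unknown is a random element of the symmetry group. Exact formulas are known for priors with independent entries (Barbier et al., 2019). The closest result to ours is that of Xu et al. (2025), for rotationally invariant matrix priors at $n\propto d^2$. It assumes distinct singular values whose density satisfies a convexity condition, which excludes every distribution on orthogonal matrices. Our formula has the same variational form as theirs, and holds for every group and every growth rate of $n$.

We work with the data model of Rysmakhanov et al., with $\ell\propto d$, and prove the following.

- For every closed group $\mathcal G\subseteq O(d)$, a scalar variational formula gives the cumulative learning curve of the best $\mathcal G$-invariant learner.
- For $\mathcal G=O(d)$, the optimal errors at $n\propto d^2$ are determined by one equation with a unique solution. Polynomial-time learners approach them arbitrarily closely.
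- For large $n/d^2$, the least anisotropy of a rotation-equivariant linear-attention estimator is an explicit constant times $d^2/n$. The equations of Rysmakhanov et al. give at least twice this constant, for every ridge penalty.
- For signed permutations, optimal pretraining has an all-or-nothing transition at an explicit multiple of $d\log d$ prompts.

## 2 Data and model setup

**Data generation.** Let $\sigma(t)=(1+e^{-t})^{-1}$ and fix $\beta>0$. A prompt has a task $w$ uniform on the unit sphere of $\mathbb R^d$, context covariates $x_1,\dots,x_\ell$, and a query $x$. All covariates are independent $\mathcal N(0,I_d)$ vectors. A covariate $x_i$ receives a label $y_i\in\{0,1\}$ with mean $\sigma(\beta w^\top x_i)$, and the query receives a label $y$ in the same way. Labels are conditionally independent, and prompts are independent. Throughout, $G$ is a standard Gaussian and $\mathcal C_\beta=\mathbb E[G\sigma(\beta G)]$.

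**Learners.** A learner sees each context through a statistic $T$. We consider two choices.

- Under *summary access*, $T=(v,c)$, where $v=\frac d\ell\sum_i y_ix_i$ and $c=\frac1\ell\sum_i y_i$. These are the inputs to the reduced linear-attention logit $x^\top(Av+c\,\boldsymbol a)$ of Rysmakhanov et al.
- Under *full access*, $T$ is the entire labelled context.

A learner is any randomised measurable rule that maps a training set $D_n=(T_\mu,x_\mu,y_\mu)_{\mu\le n}$ and a test pair $(T,x)$ to a probability for the event $y=1$. Here $(x_\mu,y_\mu)$ is the labelled query of prompt $\mu$.

**Symmetry of training.** Let $\mathcal G$ be a closed subgroup of $O(d)$. A learner is *$\mathcal G$-invariant* if, for every $U\in\mathcal G$, replacing $x_1,\dots,x_n,x$ (the training and test queries) by $Ux_1,\dots,Ux_n,Ux$ leaves the law of its output unchanged. The contexts are not rotated. The ridge estimator of Rysmakhanov et al. is $O(d)$-invariant, because its parameters become $(UA,U\boldsymbol a)$. Section 5 gives further examples.

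We write $\mathcal E_{\rm CE}(n)$ and $\mathcal E_{\rm class}(n)$ for the smallest expected test cross-entropy and classification error among $\mathcal G$-invariant learners.

**Asymptotic assumptions.** We let $d\to\infty$ with $\ell/d\to\alpha\in(0,\infty)$, using the same context length in training and testing. Logarithms are natural.

## 3 High-dimensional characterisation

### 3.1 Population limits

For $\rho\in[0,1]$, define the link and its score by

$$P_\rho(z)=\mathbb E\,\sigma\big(\beta(z+\sqrt{1-\rho}\,G)\big),\qquad f_\rho(y,z)=\partial_z\log\big[P_\rho(z)^y(1-P_\rho(z))^{1-y}\big].$$

With $P_\rho$ and $P_\rho'$ evaluated at $\sqrt\rho\,G$, and $H_2$ the binary entropy, set

$$h(\rho)=\mathbb E\,H_2(P_\rho),\qquad e(\rho)=\mathbb E\min(P_\rho,1-P_\rho),\qquad J(\rho)=\mathbb E\frac{(P_\rho')^2}{P_\rho(1-P_\rho)}.$$

Thus $h(\rho)$ and $e(\rho)$ are the best errors obtainable from a score that is jointly Gaussian with the teacher logit and has squared correlation $\rho$ with it. Both decrease strictly in $\rho$. The Fisher information $J$ increases from $J(0)=4\mathcal C_\beta^2$ to $J(1)=\beta\mathcal C_\beta$ (Appendix A).

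The information in one context is measured by a number $q\in(0,1)$:

$$q=\frac{\mathcal C_\beta^2}{\mathcal C_\beta^2+1/(2\alpha)}\quad\text{(summary access)},\qquad \frac q{1-q}=\alpha J(q)\quad\text{(full access)}.\tag{1}$$

The second equation has a unique solution. With no symmetry constraint, the optimal errors tend to $h(q)$ and $e(q)$. Results 1–3 hold for both kinds of access, each with its own $q$.

### 3.2 Finite-sample results: arbitrary groups

Let $U$ be Haar distributed on $\mathcal G$, and let $\Xi$ be an independent $d\times d$ matrix of standard Gaussians. The group enters our formula only through the mutual information

$$\mathcal I(s)=I\big(U;\ \sqrt{s/d}\,U+\Xi\big).$$

> **Result 1: Learning curve for any symmetry.** As $n,d\to\infty$ at any relative rate, and uniformly over closed subgroups $\mathcal G\subseteq O(d)$,
>
> $$\frac1n\sum_{k=0}^{n-1}\mathcal E_{\rm CE}(k)=\min_{r\ge0}\ \max_{\kappa\in[0,1]}\Big\{\frac{\mathcal I(nr)}n+h(q\kappa)-\frac r2(1-\kappa)\Big\}+o(1).\tag{2}$$

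The parameter $\kappa$ measures how well the learner has aligned the query with the context.

### 3.3 Finite-sample results: rotations

For $s>0$ and real $t$, consider the cubic

$$(\omega-t)(\omega^2-s)+\omega=0.\tag{3}$$

If it has a root $\omega$ in the upper half-plane, put $\mu_s(t)=\operatorname{Im}\omega/\pi$ and $\eta_s(t)=(2\operatorname{Re}\omega-t)/\sqrt s$. Otherwise put $\mu_s(t)=0$. Then $\mu_s$ is a probability density, and $\eta_s$ extends to an odd, uniformly continuous function with values in $[-1,1]$ (Appendix C). Define

$$\mathsf m(s)=\frac1s\Big(1-\frac{4\pi^2}3\int\mu_s(t)^3\,dt\Big),\qquad j(\kappa)=qJ(q\kappa).$$

> **Result 2: Optimal rotation-invariant pretraining.** Let $\mathcal G=O(d)$ and $n/d^2\to\tau\in(0,\infty)$. The equation
>
> $$1-\kappa=\mathsf m\big(\tau j(\kappa)\big)\tag{4}$$
>
> has a unique solution $\kappa_*\in(0,1)$, and
>
> $$\mathcal E_{\rm CE}(n)\to h(q\kappa_*),\qquad \mathcal E_{\rm class}(n)\to e(q\kappa_*).$$
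>
> For every $\varepsilon>0$, a polynomial-time $O(d)$-invariant learner has limiting errors within $\varepsilon$ of both values.

The learner first reduces each context to a unit vector $u$ that estimates its task. Under summary access, $u=v/|v|$. Define

$$(\mathcal AM)_\mu=x_\mu^\top Mu_\mu,\qquad \mathcal A^*g=\frac dn\sum_\mu g_\mu x_\mu u_\mu^\top .$$

Start from $M_0=0$, $R_0=0$ and $\kappa_0=0$. With $s_t=\tau j(\kappa_t)$ and $\kappa_{t+1}=1-\mathsf m(s_t)$, iterate

$$\begin{aligned}g_t&=\sqrt q\,f_{q\kappa_t}(y,\sqrt q\,R_t),& Y_t&=M_t+\mathcal A^*g_t/j(\kappa_t),\\ M_{t+1}&=\eta_{s_t}(\sqrt{s_t}\,Y_t),& R_{t+1}&=\mathcal AM_{t+1}-(1-\kappa_{t+1})g_t.\end{aligned}\tag{5}$$

Here $f$ acts entrywise on the training labels and logits, and $\eta$ acts on singular values. After a number $t$ of passes that does not depend on $d$, predict $P_{q\kappa_t}(\sqrt q\,x^\top M_tu)$. Under summary access, the resulting decision rule is that of reduced linear attention with $A=M_t$ and $\boldsymbol a=0$.

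Iteration (5) is generalised approximate message passing (Rangan, 2011) with a spectral denoiser, a combination due to Maillard et al. (2024). Nguyen et al. (2026) prove universality of message passing for rank-one quadratic sensing. Our measurements are bilinear, and we analyse them directly in Appendix D.

### 3.4 Finite-sample results: signed permutations

> **Result 3: An all-or-nothing transition.** Let $\mathcal G$ be the group of signed permutation matrices, let $n/(d\log d)\to\tau\in(0,\infty)$, and put
>
> $$\tau_\star=\frac1{\log2-h(q)}.$$
>
> Then $(\mathcal E_{\rm CE}(n),\mathcal E_{\rm class}(n))$ tends to $(\log2,\tfrac12)$ if $\tau<\tau_\star$, and to $(h(q),e(q))$ if $\tau>\tau_\star$.
>
> If $\tau>1/(2q\mathcal C_\beta^2)$, polynomial-time $\mathcal G$-invariant learners come arbitrarily close to the latter pair. This threshold is at most $\beta/(4\mathcal C_\beta)$ times $\tau_\star$.

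The last factor is about $1.21$ at $\beta=1$. Transitions of this type are known for sparse regression (Reeves et al., 2019; Luneau et al., 2020).

## 4 Findings

**The least possible anisotropy.** Rysmakhanov et al. describe a fitted matrix $\widehat A$ by the limits $(a_1,a_2)$ of $(\operatorname{tr}\widehat A,\ d\|\widehat A\|_F^2)$. Their predicted test logit has squared correlation $q\,a_1^2/a_2$ with the teacher logit.

> **Result 4: Sharp anisotropy bound.** Assume summary access and $n/d^2\to\tau\in(0,\infty)$.
>
> (a) Suppose that rotating the training queries by any $U\in O(d)$ turns the law of an estimator $\widehat A$ into that of $U\widehat A$. If its order parameters converge in probability to $(a_1,a_2)$ with $a_1\neq0$, then
>
> $$\frac{a_2-a_1^2}{a_1^2}\ \ge\ \frac{1-\kappa_*}{\kappa_*}\ >\ \frac1{2\tau qJ(q)}.$$
>
> The matrices $M_t/d$ from (5) approach equality in the first inequality. The ratio of the last two expressions tends to $1$ as $\tau\to\infty$.
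>
> (b) For every ridge penalty $\lambda\ge0$, every solution with $a_1\ne0$ of the self-consistency equations of Rysmakhanov et al. satisfies
>
> $$\frac{a_1^2}{a_2}<\kappa_*,\qquad \frac{a_2-a_1^2}{a_1^2}\ge\frac1{\tau qJ(q)}.$$

Part (b) is a statement about their equations, which they derive heuristically. The factor of two reflects a dimension count: ridge regression fits $d^2$ free entries, whereas $O(d)$ has dimension about $d^2/2$. Since $h'=-J/2$, the optimal excess cross-entropy $h(q\kappa_*)-h(q)$ is asymptotic to $1/(4\tau)$ for all $\alpha$ and $\beta$.

**The total room for improvement.** The first iterate $Y_0\propto\sum_\mu(2y_\mu-1)x_\mu u_\mu^\top$ is one gradient step on the logistic loss. By (14) below, its alignment $\kappa=a_1^2/a_2$ satisfies $\kappa/(1-\kappa)=\tau qJ(0)$. This single step therefore exceeds $\kappa_*$ once it is given $2J(1)/J(0)=\beta/(2\mathcal C_\beta)$ times as many prompts. At $\beta=1$, no rotation-invariant method with the same access can save more than a factor of about $2.42$ over it.

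**Calibration and separability.** The optimal alignment is positive and continuous for all $\tau>0$, so the separability boundary of the ridgeless estimator is no barrier to learning. The predictor built from (5) is also calibrated in the limit at every $\tau$, because its link is the true conditional probability of the label given its score.

## 5 Beyond the reduced model

Consider any network that uses the query covariate only through products $Qx$, where the trainable matrices $Q$ are applied to nothing else. The map $(Q,x)\mapsto(QU^\top,Ux)$ preserves all activations. It multiplies $\nabla_Q$ on the right by $U^\top$ and preserves every other gradient. By induction on the training steps, the learner is $\mathcal G$-invariant whenever its initial law and update rule respect this map for all $U\in\mathcal G$.

With independent centred Gaussian entries of equal variance in each $Q$, this gives $\mathcal G=O(d)$ for stochastic gradient descent, with or without momentum and weight decay, and for Muon. It gives signed permutations for Adam and AdamW. The rest of the network is arbitrary. The full-access bounds thus cover the fully parameterised linear attention of Rysmakhanov et al. They also cover softmax cross-attention of any depth and width, with its own query embedding, on top of any context encoder.

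The argument fails if $Q$ starts at the identity, as in the softmax experiment of Rysmakhanov et al. It also fails if $Q$ is tied to the key matrix, or if the same weights process both query and context covariates. Result 3 is a lower bound for Adam, and we do not claim that Adam attains it.

## 6 Conclusion

In this model, the symmetry of training determines the unavoidable cost of pretraining. Under all rotations of the query, the scale $n\propto d^2$ cannot be improved, and (4) gives the best possible curve. Under signed permutations, the cost falls to a sharp multiple of $d\log d$. We leave open whether polynomial time suffices down to $\tau_\star$, and what the limits are when query and context share weights.

## A Preliminaries

**Scalar functions.** Let $(b_t)_{t\le1}$ be a Brownian motion and let $Y\sim\operatorname{Bernoulli}(\sigma(\beta b_1))$. Differentiating under the expectation gives

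$$f_t(Y,b_t)=\mathbb E\big[\beta(Y-\sigma(\beta b_1))\mid Y,\ b_{\le t}\big].$$

So $|f_t|\le\beta$, and a second differentiation shows that $\partial_zf_t$ is bounded. The process $f_t(Y,b_t)$ is a martingale. This fact, the Fisher information identity and Itô's formula give

$$\mathbb E f_sf_t=J(s\wedge t),\qquad J=-\mathbb E\,\partial_zf_t,\qquad J'=\mathbb E(\partial_zf_t)^2>0,\qquad h'=-J/2.\tag{6}$$

The functions $P_t$ and $1-P_t$ are Gaussian convolutions of log-concave functions, hence log-concave. Therefore

$$0\le-\partial_zf_t=\frac1{1-t}-\frac{\operatorname{Var}(b_1\mid Y,b_t)}{(1-t)^2}<\frac1{1-t}.$$

By (6), $(1-t)J(t)$ is strictly decreasing. Since $(1-\kappa)/(1-q\kappa)$ is nonincreasing, for every $q\in(0,1]$,

$$j(\kappa)\text{ increases strictly},\qquad(1-\kappa)j(\kappa)\text{ decreases strictly}.\tag{7}$$

The function $e$ decreases strictly because $1-2e(t)=\mathbb E[(2\sigma(\beta b_1)-1)\operatorname{sign}b_t]$. Given $b_1\neq0$, the probability that $b_t$ has the sign of $b_1$ increases strictly with $t$.

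**Quadratic forms.** If a pair $(a,a')$ of unit vectors has a rotation-invariant joint law, then for every fixed matrix $B$,

$$\mathbb E\Big(a^\top Ba'-a^\top a'\,\frac{\operatorname{tr}B}d\Big)^2\le\frac{2\|B\|_F^2}{d^2}.\tag{8}$$

To see this, write $a'=ta+\sqrt{1-t^2}\,a^\perp$, where $(a,a^\perp)$ is a uniform orthonormal pair independent of $t$. Then $\operatorname{Var}(a^\top Ba)\le2\|B\|_F^2/d^2$ and $\mathbb E(a^\top Ba^\perp)^2\le\|B\|_F^2/(d(d-1))$. The cross term vanishes by symmetry.

**Reduction to a Bayes problem.** Multiply all queries by one hidden Haar element $U\in\mathcal G$. The new query $x$ is standard Gaussian and independent of $(U,w,T)$, and its label has mean $\sigma(\beta x^\top Uw)$. An invariant learner has the same risk in this model as in the original one. Conversely, the Bayes rule of this model is invariant. Hence $\mathcal E_{\rm CE}(n)$ and $\mathcal E_{\rm class}(n)$ are exactly its Bayes risks. This is the classical Hunt–Stein argument.

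## B Derivation of the variational formula

We treat two cases together. In both, $U$ is a $d\times p$ matrix and $y$ has mean $\sigma(\beta x^\top Uw)$.

- **Case $p=d$.** The matrix $U$ is Haar on $\mathcal G$, and $T$ is any statistic satisfying the following condition (O). Two independent draws $w,w'$ from the law of $w$ given $T$ form a rotation-invariant pair, and $w^\top w'\to q$ in probability.
- **Case $p=1$.** The vector $U$ is uniform on the sphere, $\mathcal G=O(d)$, $w=q=1$, and there is no $T$. This is the logistic regression inside a single context.

Regard $\theta=U/\sqrt p$ as a unit vector in $\mathbb R^{dp}$. We add the side observation $B_s=s\theta+\Xi_s$, where $\Xi_s$ is an independent standard Brownian motion, so that $\mathcal I(s)=I(U;B_s)$. The endpoint $B_s$ is sufficient for the path up to time $s$.

Given $(D_k,B_s)$, let $\bar\theta_s$ and $\Sigma_s$ be the posterior mean and covariance of $\theta$, and let $\theta',\theta''$ be independent posterior draws. Put

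$$\kappa(k,s)=\mathbb E|\bar\theta_s|^2,\qquad\delta(k,s)=\mathbb E|\theta'\cdot\theta''-\kappa(k,s)|,\qquad\mathcal E(k,s)=H(y\mid x,T,D_k,B_s).$$

The function $\kappa(k,s)$ is continuous and nondecreasing in $s$, and $\mathcal E(k,s)$ is nonincreasing in $k$.

**Step 1. Concentration of the overlap.** We show that for each fixed $K$ and all $k\le n$,

$$\frac1n\int_0^{Kn}\delta(k,s)\,ds\le C_K\,n^{-1/6}.\tag{9}$$

The constant depends on neither the dimension nor the group. Define

$$\mathcal Z_s=\int e^{B_s\cdot\theta'-s/2}\prod_{\mu\le k}\mathbb P(y_\mu\mid x_\mu,T_\mu,U')\,dU',$$

where $U'=\sqrt p\,\theta'$ ranges over the prior. The innovation $\widetilde B_s=B_s-\int_0^s\bar\theta_t\,dt$ is a Brownian motion. The filtering equations (see El Alaoui and Montanari, 2022) are

$$d\bar\theta_s=\Sigma_s\,d\widetilde B_s,\qquad d\log\mathcal Z_s=\tfrac12|\bar\theta_s|^2ds+\bar\theta_s\cdot d\widetilde B_s.$$

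The first gives $\int_0^\infty\mathbb E\|\Sigma_s\|_F^2\,ds\le1$. The posterior variance of $\theta'\cdot\theta''$ is $\|\Sigma_s\|_F^2+2\bar\theta_s^\top\Sigma_s\bar\theta_s\le3\|\Sigma_s\|_F$. By Hölder's inequality, fluctuations of $\theta'\cdot\theta''$ about $|\bar\theta_s|^2$ contribute $O(n^{-1/4})$ to (9).

It remains to control $|\bar\theta_s|^2$. Multiplying $U$, the $x_\mu$ and $\Xi_s$ by one element of $\mathcal G$ does not change $\mathcal Z_s$. So the law of $\mathcal Z_s$ given $U$ does not depend on $U$, and $\operatorname{Var}\log\mathcal Z_s=\mathbb E\operatorname{Var}(\log\mathcal Z_s\mid U)$.

Given $U$, the prompts and $\Xi_s$ are independent. Deleting prompt $\mu$ changes $\log\mathcal Z_s$ by the logarithm of the predictive probability of $y_\mu$. Its second moment is at most $2\max_{t\le1}t\log^2t<2$. The gradient of $\log\mathcal Z_s$ in $\Xi_s$ has norm at most one. The Efron–Stein and Gaussian Poincaré inequalities give

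$$\operatorname{Var}\log\mathcal Z_s\le2k+s.$$

Take $L=n^{2/3}$. By the second filtering equation, $L^{-1}\int_s^{s+L}|\bar\theta_t|^2dt$ has standard deviation $O(\sqrt n/L)$. Since $\bar\theta$ is a martingale in the unit ball, this average differs from $|\bar\theta_s|^2$ in $L^2$ by at most $2\sqrt{\kappa(k,s+L)-\kappa(k,s)}$. The quantity under the root has integral at most $L$ over $s\ge0$. The remaining contribution to (9) is therefore $O(\sqrt n/L+\sqrt{L/n})=O(n^{-1/6})$.

**Step 2. Law of the Bayes prediction.** Let $\hat y=\mathbb P(y=1\mid x,T,D_k,B_s)$ and $\rho=q\kappa(k,s)$. We show that for every continuous $\psi$ on $[0,1]$ and every $\varepsilon>0$,

$$\big|\mathbb E\psi(\hat y)-\mathbb E\psi(P_\rho(\sqrt\rho\,G))\big|\le\varepsilon+C_{\psi,\varepsilon}\big(\delta(k,s)+o(1)\big),\tag{10}$$

uniformly in $k$, $s$ and $\mathcal G$. By polynomial approximation, it suffices to treat moments. With independent posterior draws $(U_a,w_a)$,

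$$\mathbb E\hat y^{\,m}=\mathbb E\prod_{a\le m}\sigma(\beta x^\top U_aw_a).$$

Given the draws, the variables $x^\top U_aw_a$ are jointly Gaussian, with unit variances and covariances $w_a^\top U_a^\top U_bw_b$. By Gaussian interpolation, the expectation of the product is Lipschitz in these covariances. It equals $\mathbb EP_\rho(\sqrt\rho\,G)^m$ when they all equal $\rho$. The $w_a$ are independent of the $U_a$, so (8) gives

$$\mathbb E|w_a^\top U_a^\top U_bw_b-\rho|\le\sqrt{2/d}+\mathbb E|w^\top w'-q|+\delta(k,s)$$

for $a\ne b$. When $p=1$, only the last term is needed. This proves (10).

**Step 3. Exchanging prompts for side information.** This step is a discrete form of adaptive interpolation (Barbier and Macris, 2019). Define the convex function

$$\Lambda(r)=\max_{\kappa\in[0,1]}\big\{h(q\kappa)-\tfrac r2(1-\kappa)\big\}.$$

By (6) and (7), the maximiser $\hat\kappa(r)$ is unique. It equals $0$ for $r\le j(0)$, equals $1$ for $r\ge j(1)$, and equals $j^{-1}(r)$ in between. As $\mathcal I$ is nondecreasing, the minimum in (2) may be restricted to $r\le j(1)$.

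Let $F(k,s)=I(U;D_k,B_s)+kH(y\mid x,T,U)$. The chain rule and the I-MMSE identity (Guo et al., 2005) give

$$F(0,s)=\mathcal I(s),\qquad F(k+1,s)-F(k,s)=\mathcal E(k,s),\qquad\partial_sF=\tfrac12(1-\kappa(k,s)).$$

Fix $\varepsilon\in(0,1)$ and draw $s_n$ uniformly from $[0,\varepsilon n]$. For $k=n-1,\dots,0$, set $\kappa_k=\kappa(k,s_{k+1})$ and $s_k=s_{k+1}+r_k$. We will take either a constant $r_k=r\le j(1)$, or $r_k=j(\kappa_k)$.

In both cases, the map $s_{k+1}\mapsto s_k$ is the identity plus a nondecreasing function. Hence every $s_k$ has density at most $1/(\varepsilon n)$, supported in $[0,(1+j(1))n]$. By (9) and (10), $\mathbb E|\mathcal E(k,s_{k+1})-h(q\kappa_k)|=o(1)$ uniformly in $k$. The density bound also gives $\mathbb E[\kappa(k,s_k)-\kappa_k]\le j(1)/(\varepsilon n)$. Summing the increments $F(k+1,s_{k+1})-F(k,s_k)$ yields

$$\mathbb EF(n,s_n)=\mathbb E\,\mathcal I\Big(s_n+\sum_kr_k\Big)+\mathbb E\sum_k\Big[h(q\kappa_k)-\frac{r_k}2(1-\kappa_k)\Big]+o(n).$$

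Deleting $s_n$ from both sides costs at most $\varepsilon n$.

For constant $r$, each bracket is at most $\Lambda(r)$. For $r_k=j(\kappa_k)$, each bracket equals $\Lambda(r_k)$, so their sum is at least $n\Lambda(\frac1n\sum_kr_k)$. Letting $\varepsilon\to0$ after $n,d\to\infty$, these two choices give

$$\sum_{k<n}\mathcal E(k,0)=F(n,0)=\min_{r\ge0}\{\mathcal I(nr)+n\Lambda(r)\}+o(n).\tag{11}$$

**Step 4. From cumulative error to test error.** Suppose that for some scale $N\to\infty$,

$$\frac{\mathcal I(Ns)}N\to\frac12\int_0^s\mathsf m,\qquad\mathsf m:(0,\infty)\to(0,1)\text{ continuous},\qquad s\,\mathsf m(s)\text{ nondecreasing}.\tag{12}$$

Equation (4) has a solution in $(0,1)$ by continuity. With $s=\tau j(\kappa)$, it reads $\tau(1-\kappa)j(\kappa)=s\,\mathsf m(s)$. By (7), the left side decreases strictly in $\kappa$ and the right side does not decrease. So the solution $\kappa_*$ is unique, and therefore continuous in $(\tau,q)$.

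By (11), $N^{-1}\sum_{k<\tau N}\mathcal E(k,0)$ converges to

$$\mathcal F(\tau)=\min_{s\ge0}\Big\{\frac12\int_0^s\mathsf m+\tau\Lambda(s/\tau)\Big\}.$$

The $s$-derivative of the objective is $\frac12(\mathsf m(s)-1+\hat\kappa(s/\tau))$. It is negative for small $s$, positive for large $s$, and zero only at $s=\tau j(\kappa_*)$. The envelope theorem gives $\mathcal F'(\tau)=h(q\kappa_*)$.

Replacing $\mathcal E(k,0)$ by $\mathcal E(k,s)$ changes the cumulative sum by at most $s/2$. The summands are monotone in $k$, so they converge to the derivative of the limiting sum. Thus, when $n/N\to\tau$,

$$\mathcal E(n,s^\circ)\to h(q\kappa_*)\quad\text{for every sequence }0\le s^\circ=o(N).$$

By (9), we may choose $s^\circ\le n^{11/12}$ with $\delta(n,s^\circ)\to0$. Then (10) and the strict monotonicity of $h$ force $\kappa(n,s^\circ)\to\kappa_*$.

With this side observation, the posterior overlap tends to $\kappa_*$ in probability, and by (10) the Bayes classification error tends to $e(q\kappa_*)$. Without it, the limit inferior of the classification error is at least $e(q\kappa_*)$, and $\limsup\kappa(n,0)\le\kappa_*$.

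## C Denoising a random rotation

Write $\langle A,B\rangle=\operatorname{tr}(A^\top B)/p$ for $d\times p$ matrices, and $\langle g,g'\rangle=g^\top g'/n$ for vectors in $\mathbb R^n$. The symbol $\simeq$ means that the difference tends to zero in probability in the corresponding norm.

Let $Y=\sqrt s\,U+W$, where $W$ has independent $\mathcal N(0,1/d)$ entries. For $\mathcal G=O(d)$ and $N=dp$, we prove (12) together with the following limits in probability:

$$\langle\eta_s(Y),U\rangle,\ \langle\eta_s(Y),\eta_s(Y)\rangle\to1-\mathsf m(s),\qquad\langle\eta_s(Y),Y\rangle\to\sqrt s,\qquad\eta_s(Y)\simeq\mathbb E[U\mid Y].\tag{13}$$

For $p=1$, take $\mathsf m(s)=1/(1+s)$ and $\eta_s(Y)=\sqrt s\,Y/(1+s)$. The posterior mean is parallel to $Y$, and $U^\top Y/|Y|\to\sqrt{s/(1+s)}$. This gives (13), and the I-MMSE identity gives (12).

Now let $p=d$. The formulas below specialise those of rotationally invariant denoising (Troiani et al., 2022). We prove them for this prior.

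**Step 1. The spectrum.** We use three known facts.

1. The symmetrised singular-value distribution of $Y$ converges to the free convolution of $\frac12(\delta_{-\sqrt s}+\delta_{\sqrt s})$ with the unit semicircle law (Dozier and Silverstein, 2007).
2. This law has the density $\mu_s\le1/\pi$ defined by (3). Its Cauchy transform $\gamma$ extends continuously to $\mathbb R$, and $\omega=t-\gamma(t)$ (Biane, 1997).
3. Write $\mathcal V(\nu)=\iint\log|t-t'|\,d\nu\,d\nu$. If $\nu_r$ is the density of the free convolution of a compactly supported law with a semicircle of variance $r$, then $\partial_r\mathcal V(\nu_r)=\frac{2\pi^2}3\int\nu_r^3$ (Voiculescu, 1993).

Rescaling the third fact gives $\partial_s\mathcal V(\mu_s)=\mathsf m(s)/2$.

Where $\mu_s>0$, put $\xi=|\omega|^2+s$. The imaginary part of $t=\omega+\omega/(\omega^2-s)$ gives

$$\xi=|\omega^2-s|^2=\xi^2-4s(\operatorname{Re}\omega)^2.$$

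The real part then gives

$$\eta_s=\frac{2\sqrt s\operatorname{Re}\omega}\xi,\qquad1-\eta_s^2=\frac1\xi,\qquad\sqrt s\,t=\eta_s(\xi-s),\qquad4s(\operatorname{Im}\omega)^2=\xi-(\xi-2s)^2.$$

In particular, $|\eta_s|<1$ on this set, and $\sqrt s\,dt/d\eta_s=\xi-s+2\eta_s^2\xi^2>0$. We extend $\eta_s$ to $\mathbb R$ by clipping $(t-2\operatorname{Re}\gamma)/\sqrt s$ to $[-1,1]$.

Antisymmetry of the Hilbert transform gives $\int2t\operatorname{Re}\gamma\,d\mu_s=1$. The contour identity $\int\gamma^3dt=0$ gives $\int(2\operatorname{Re}\gamma)^2d\mu_s=\frac{4\pi^2}3\int\mu_s^3$. Since $\int t^2d\mu_s=1+s$, we obtain

$$\int t\eta_s\,d\mu_s=\sqrt s,\qquad\int\eta_s^2\,d\mu_s=1-\mathsf m,\qquad\int\frac{d\mu_s}\xi=\mathsf m,\qquad\int\xi\,d\mu_s=2s+1-s\,\mathsf m.$$

Apply Jensen's inequality to the last two identities, and Cauchy–Schwarz to the first two. As $\eta_s$ is not linear,

$$\frac1{1+2s}<\mathsf m(s)<\frac1{1+s}.$$

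Also $(\xi-2s)^2<\xi$, so $\xi=2s+O(\sqrt s)$ uniformly. Hence $s\,\mathsf m(s)\to\frac12$ as $s\to\infty$.

**Step 2. Monotonicity.** The roots of (3) are continuous in $(s,t)$, so $\mathsf m$ is continuous. A nonreal root is simple, hence analytic in $(s,t)$. Implicit differentiation gives $\partial_s\omega=\frac12\partial_t(\omega^2-s)^{-1}$. Taking imaginary parts,

$$\partial_s\mu_s=-\frac1{2\sqrt s}\,\partial_t(\mu_s\eta_s)\qquad\text{where }\mu_s>0.$$

For $\psi(a)=(a-\varepsilon)_+^3$, integration by parts yields

$$\partial_s\int\psi(\mu_s)\,dt=\frac1{2\sqrt s}\int\big(\psi(\mu_s)-\mu_s\psi'(\mu_s)\big)\,\eta_s'\,dt\le0.$$

Letting $\varepsilon\to0$ shows that $\int\mu_s^3$ is nonincreasing. Therefore $s\,\mathsf m(s)$ is nondecreasing.

**Step 3. Mutual information.** The quantity $\mathcal I(sd^2)$ is the differential entropy of $Y$ minus that of $W$. The density $\varphi$ of $Y$ depends only on singular values, and

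$$\nabla\log\varphi(Y)=d\big(\sqrt s\,\mathbb E[U\mid Y]-Y\big).$$

Let $\Gamma_\varepsilon$ consist of the matrices with operator norm at most $\sqrt s+3$ whose symmetrised singular-value distribution is within $2$-Wasserstein distance $\varepsilon$ of $\mu_s$. Then $\mathbb P(Y\in\Gamma_\varepsilon)\to1$.

After left and right rotations, any two elements of $\Gamma_\varepsilon$ are within Frobenius distance $2\varepsilon\sqrt d$. So $\log\varphi$ varies by $O(\varepsilon d^2)$ on this set. Outside it, $\log\varphi$ differs from these values by $O(d^2+d\|Y\|_F^2)$, which contributes $o(d^2)$ in expectation. The entropy of $Y$ is therefore $\log\operatorname{vol}\Gamma_\varepsilon+O(\varepsilon d^2)+o(d^2)$.

In terms of the singular values $t_i$,

$$\operatorname{vol}\Gamma_\varepsilon=c_d\int\prod_{i<k}|t_i^2-t_k^2|\,dt,$$

where $c_d$ does not depend on $s$. As $d\to\infty$ and then $\varepsilon\to0$, the logarithm of the integral, divided by $d^2$, tends to $\mathcal V(\mu_s)$.

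The upper bound follows by truncating the logarithm from below. For the lower bound, confine $t_i$ between the quantiles of $|t|$ at levels $(i-\frac23)/d$ and $(i-\frac13)/d$. Since $\mu_s$ is bounded, these intervals have length at least $c/d$, and $|t_i\pm t_k|\ge c|i-k|/d$. The Riemann sums then converge by dominated convergence.

The same argument applies at $s=0$. Thus $\mathcal I(sd^2)/d^2\to\mathcal V(\mu_s)-\mathcal V(\mu_0)$. This limit lies in $[0,s/2]$ and has derivative $\mathsf m/2$, which proves (12).

**Step 4. The denoiser.** Let $\psi$ be an odd polynomial acting on singular values. Gaussian integration by parts gives

$$\mathbb E\langle\psi(Y),W\rangle=\frac1{d^2}\mathbb E\Big[\sum_i\psi'(t_i)+\sum_{i\ne k}\frac{t_i\psi(t_i)-t_k\psi(t_k)}{t_i^2-t_k^2}\Big]\to\iint\frac{\psi(t)-\psi(t')}{t-t'}\,d\mu_s\,d\mu_s.$$

The limit equals $\int2\psi\operatorname{Re}\gamma\,d\mu_s$, and the variance vanishes by the Poincaré inequality. Hence $\langle\psi(Y),U\rangle\to\int\psi\eta_s\,d\mu_s$.

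Approximating $\eta_s$ by polynomials and using Step 1 gives the three scalar limits in (13). Thus the mean squared error of $\eta_s(Y)$ tends to $\mathsf m(s)$. By (12), the concavity of $\mathcal I$ and the I-MMSE identity, so does that of $\mathbb E[U\mid Y]$. Pythagoras' theorem gives the last claim of (13).

Finally, an odd Lipschitz function acts on singular values as a Lipschitz map in Frobenius norm. Since $\eta_s$ is a uniform limit of bounded functions of this kind, it preserves $\simeq$.

## D Analysis of the iteration

We treat both values of $p$, with $\mathcal G=O(d)$, $n/(dp)\to\tau$ and $\mathcal A^*g=\frac pn\sum_\mu g_\mu x_\mu u_\mu^\top$. For $p=1$, take $u_\mu=1$. For $p=d$, assume that the pairs $(u_\mu,w_\mu)$ are i.i.d. and rotation invariant, with $u_\mu^\top w_\mu\to\sqrt q$ in probability. We prove that $\langle M_t,U\rangle$ and $\langle M_t,M_t\rangle$ tend to $\kappa_t$ for each fixed $t$.

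Let $u_\mu^\perp$ be the unit vector along the part of $w_\mu$ orthogonal to $u_\mu$, and let $z^\perp_\mu=x_\mu^\top Uu_\mu^\perp$. These objects are omitted when $p=1$. Let $\mathcal F_0$ be generated by $U$, the pairs $(u_\mu,w_\mu)$ and independent uniform variables used to sample the query labels. The labels are then functions of $\mathcal F_0$, $z^\perp$ and $\mathcal AU$. The $n\times d$ matrix $X$ of queries is standard Gaussian and independent of $\mathcal F_0$.

**Step 1. Gaussian conditioning.** We adapt the method of Bolthausen (2014). Reveal $\mathcal F_0$ and $z^\perp$, and then a fixed number of responses $\mathcal AM$ or $\mathcal A^*g$. Each probe $M$ or $g$ may depend on everything revealed before it.

*Claim.* Suppose that $\|M\|_{\rm op}$ and $|g|_\infty$ are bounded in probability, and that the Gram matrices of the two kinds of probes have nonsingular deterministic limits. Then there are centred Gaussian arrays $z(M)\in\mathbb R^n$ and $W(g)\in\mathbb R^{d\times p}$, linear in the probes, such that

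$$\mathcal AM\simeq z(M)+\sum_a\langle M,W(\bar g_a)\rangle\,\bar g_a,\qquad\mathcal A^*g\simeq W(g)+\sum_a\langle g,z(\bar M_a)\rangle\,\bar M_a.$$

The sums run over bases of the spans of earlier probes, orthonormal for the limiting Gram matrices. The arrays are independent across entries, with covariances $\lim\langle M,M'\rangle$ and $\frac pn\lim\langle g,g'\rangle$ respectively. The family $z$, the family $W$, the vector $z^\perp$ and $\mathcal F_0$ are independent.

*Proof.* First assume that the limiting Gram matrices are identities. Define maps into $\mathbb R^{n\times d}$ by giving their rows:

$$(L_Ma)_\mu=a_\mu Mu_\mu,\qquad(L_gB)_\mu=\sqrt{p/n}\,g_\mu Bu_\mu,\qquad(L_\perp a)_\mu=a_\mu Uu_\mu^\perp.$$

With Euclidean adjoints, $L_M^*X=\mathcal AM$, $L_g^*X=\sqrt{n/p}\,\mathcal A^*g$ and $L_\perp^*X=z^\perp$.

For $p=d$, we use the matrix Chernoff bound (Tropp, 2012). It concerns a sum of independent positive semidefinite $D\times D$ matrices of norm at most one. If the mean of the sum has norm at most $a$, then the sum has norm above $t>a$ with probability at most $D(\mathrm ea/t)^t$. It gives $\|\frac dn\sum u_\mu u_\mu^\top\|_{\rm op}=O(1)$, so all the maps $L$ are bounded. With (8), it also shows that with high probability, simultaneously for all $B$,

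$$\sum_\mu\Big(u_\mu^\top Bu_\mu-\frac{\operatorname{tr}B}d\Big)^2+\sum_\mu(u_\mu^\top Bu_\mu^\perp)^2\le C\log d\,\|B\|_F^2.$$

By duality, $\|\sum_\mu a_\mu(u_\mu u_\mu^\top-I/d)\|_F^2\le C\log d\,|a|^2$. Direct multiplication now gives, in probability,

$$\begin{aligned}L_M^*L_{M'}&=\langle M,M'\rangle I+E_1,&&E_1\text{ diagonal},\ \ \|E_1\|_F^2=O(d\log d),\\ L_g^*L_{g'}B&=\langle g,g'\rangle B+BE_2,&&\|E_2\|_F^2=O(\log d),\\ L_M^*L_gB&=\sqrt{p/n}\,\langle M,B\rangle\,g+E_3B,&&\|E_3\|_{\rm op}^2=O(\log d/d).\end{aligned}$$

Products of $L_\perp$ with the other maps obey the same error bounds with no main term, and $L_\perp^*L_\perp=I$. For $p=1$, the three error terms vanish.

List the maps in order as $L_1,L_2,\dots$. The main term in the third line is a bounded operator of rank one. Hence, in Hilbert–Schmidt norm,

$$\|L_i^*L_k-\delta_{ik}I\|_{\rm HS}=o(\sqrt n).$$

Define isometries $\widetilde L_k$ recursively. With $\Pi=\sum_{i<k}\widetilde L_i\widetilde L_i^*$, let $\widetilde L_k$ be the polar factor of $(I-\Pi)L_k$. If necessary, complete it to an isometry with range orthogonal to that of $\Pi$. Put $\zeta_k=\widetilde L_k^*X$. Then

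$$L_k^*X=\sum_{i\le k}L_k^*\widetilde L_i\zeta_i.$$

By induction, $\widetilde L_k$ is determined by $\mathcal F_0$ and $\zeta_{<k}$, and $\zeta_k$ is standard Gaussian and independent of them.

Also by induction, $\|\widetilde L_k-L_k\|_{\rm HS}=o(\sqrt n)$. Indeed, the statement for $i<k$ gives $\|\Pi L_k\|_{\rm HS}=o(\sqrt n)$. Moreover, any map $L$ is within $\|L^*L-I\|_{\rm HS}$ of its completed polar factor. Independence of $\zeta_k$ then gives $|(\widetilde L_k-L_k)\zeta_k|=o(\sqrt n)$, and so

$$L_k^*X=\sum_{i\le k}L_k^*L_i\zeta_i+o(\sqrt n).$$

Gaussian vectors $\zeta_i$ have entries $O(\sqrt{\log d})$, and Gaussian matrices $\zeta_i$ have operator norm $O(\sqrt d)$. Hence $E_1,E_2,E_3$ contribute $o(\sqrt n)$. Set $z(M)=\zeta_k$ if $L_k=L_M$, and $W(g)=\sqrt{p/n}\,\zeta_k$ if $L_k=L_g$. This proves the claim for orthonormal probes.

For general probes, apply Gram–Schmidt with the limiting coefficients and use linearity. The additional terms pair a probe with an array $\zeta_i$ generated after it, so they tend to zero. ∎

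**Step 2. Induction.** Since $\mathcal I$ is concave, $\mathsf m$ is nonincreasing. Thus $\kappa_t$ increases to the unique fixed point $\kappa_*$. We stop if it reaches $\kappa_*$, so we may assume that it increases strictly. Write $j_t=j(\kappa_t)$, and take the probes in the order $U,g_0,M_1,g_1,\dots$.

Suppose that for $a\le a'\le t$,

$$\langle M_a,M_{a'}\rangle\to\kappa_a,\qquad\langle M_a,U\rangle\to\kappa_a,\qquad R_a\simeq z(M_a).$$

This is trivial for $t=0$. Entrywise, the variables $\sqrt q\,z(M_a)$ and $\sqrt q\,z(U)+\sqrt{1-q}\,z^\perp$ have the law of Brownian motion at times $q\kappa_a$ and $1$. Using the latter variable in place of $x_\mu^\top Uw_\mu$ changes $o(n)$ labels.

By (6) and the law of large numbers, $\langle g_a,g_{a'}\rangle\to j_a$ for $a\le a'\le t$. This limiting Gram matrix is nonsingular. Gaussian integration by parts and (6) also give

$$\langle g_t,z(M)\rangle\to j_t\lim\langle U-M_t,M\rangle$$

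for every earlier probe $M$. The claim yields

$$Y_t\simeq\widetilde Y_t:=U+W(g_t)/j_t.\tag{14}$$

For $a\le t$, the noise entries of $\widetilde Y_a$ and $\widetilde Y_t$ have covariance $p/(nj_t)\sim1/(ds_t)$. Thus (13) applies to $\sqrt{s_t}\,\widetilde Y_t$, and gives

$$\langle M_{t+1},U\rangle\to\kappa_{t+1},\qquad\langle M_{t+1},M_{t+1}\rangle\to\kappa_{t+1},\qquad\langle M_{t+1},\widetilde Y_t\rangle\to1.$$

The same covariance shows that the earlier $\widetilde Y_a$ equal $\widetilde Y_t$ plus independent noise. Hence $M_{t+1}\simeq\mathbb E[U\mid\widetilde Y_0,\dots,\widetilde Y_t]$.

For $1\le a\le t$, replace $M_a$ and $M_{t+1}$ by the corresponding functions of $\widetilde Y_{a-1}$ and $\widetilde Y_t$. By the tower property, the mean of their inner product tends to $\lim\langle M_a,U\rangle=\kappa_a$. Its law given $U$ does not depend on $U$, and it concentrates by the Poincaré inequality after Lipschitz approximation of the denoisers. So $\langle M_a,M_{t+1}\rangle\to\kappa_a$, and the enlarged Gram matrix is nonsingular.

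Finally, apply the claim to $\mathcal AM_{t+1}$, using an orthonormal basis that contains $g_t/\sqrt{j_t}$. The arrays $W(\bar g_a)$ of the other basis elements are independent of $\widetilde Y_t$, so their terms vanish. What remains is

$$\mathcal AM_{t+1}\simeq z(M_{t+1})+\langle M_{t+1},\widetilde Y_t-U\rangle\,g_t\simeq z(M_{t+1})+(1-\kappa_{t+1})g_t.$$

Thus $R_{t+1}\simeq z(M_{t+1})$, which closes the induction.

**Step 3. Test errors.** Let $p=d$ and $\rho=q\kappa_t$. On a fresh prompt, (8) shows that

$$\big(\sqrt q\,x^\top M_tu,\ x^\top Uw\big)\to(b_\rho,b_1)\quad\text{in law}.$$

The loss of the prediction $P_\rho(z)$ is at most $\log2+\beta|z|$. It is uniformly integrable because $\|M_t\|_{\rm op}\le1$. The test errors therefore tend to $h(\rho)$ and $e(\rho)$.

Rotating the queries by $U$ sends $M_t$ to $UM_t$. So the learner is invariant, and it has the same errors in the original model.

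## E Proofs of Results 1–3

**Step 1. The context statistics.** Under summary access, the law of large numbers gives $w^\top v/d\to\mathcal C_\beta$ and $|v|^2/d^2\to\mathcal C_\beta^2+1/(2\alpha)$. Hence $u=v/|v|$ satisfies $u^\top w\to\sqrt q$. If $v=0$, we choose $u$ uniformly at random. The posterior of $w$ is invariant under rotations fixing $u$, so

$$w^\top w'=(u^\top w)(u^\top w')+o(1)\to q.$$

Condition (O) holds.

Under full access, apply Appendices B–D with $p=1$ and $n=\ell$ to a single context. Equation (4) becomes the second equation of (1). We obtain two further statistics.

- By Step 4 of Appendix B, the context together with a suitable side observation is a statistic $T^+$ satisfying (O).
- By Appendix D, a fixed number of iterations, followed by normalisation, gives a rotation-covariant unit vector $u$ with $u^\top w\to\sqrt{q'}$, where $q'$ is arbitrarily close to $q$. Letting the number of iterations grow slowly gives a statistic $T^-=u$ that satisfies (O) with $q$ itself, by the argument above.

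The Bayes risks under full access lie between those for $T^+$ and $T^-$. Equation (11) now proves Result 1 for both kinds of access. Applying (10) with the trivial group gives the population errors $h(q)$ and $e(q)$.

**Step 2. Rotations.** Appendix C verifies (12) with $N=d^2$. Step 4 of Appendix B gives the uniqueness of $\kappa_*$ and both lower bounds, using $T^+$ under full access. Appendix D gives the matching upper bounds. Under full access, we run it with $q'$ in place of $q$ and use the continuity of $\kappa_*$.

Each pass of (5) uses $O(nd^2)$ arithmetic operations, $O(n)$ evaluations of fixed scalar functions and one singular value decomposition. This proves Result 2.

**Step 3. Signed permutations.** Let $N=d\log d$. We first show that $\mathcal I(Ns)/N\to\min(s/2,1)$. The upper bound follows from $\mathcal I'\le\frac12$ and $\mathcal I\le\log(2^dd!)$.

For the lower bound, row $i$ of the observation is $aU_i+\Xi_i$, where $a^2=s\log d$. By the chain rule,

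$$\mathcal I(Ns)\ge\sum_iI(U_i;\ aU_i+\Xi_i\mid U_{<i}).$$

Given $U_{<i}$ and its own sign, $U_i$ is uniform on $k=d-i+1$ orthonormal vectors. With independent standard Gaussians $G_l$, the $i$th term is therefore at least

$$\log k-\mathbb E\log\Big(1+\sum_{l=2}^ke^{aG_l-aG_1-a^2}\Big)\ \ge\ \log k-\mathbb E\log\big(1+ke^{-a^2/2-aG_1}\big).$$

This is at least $\min(\log k,a^2/2)-a-\log2$. Summing over $k$ proves the limit.

Result 1 now gives

$$\frac1N\sum_{k<\tau N}\mathcal E_{\rm CE}(k)\to\min\{\tau\log2,\ 1+\tau h(q)\}.$$

The summands are monotone, so $\mathcal E_{\rm CE}(n)$ tends to $\log2$ below $\tau_\star$ and to $h(q)$ above it.

In the first case, the Bayes prediction tends to $\frac12$ in probability, and so does the classification error. In the second, revealing $U$ reduces the cross-entropy by $o(1)$. By Pinsker's inequality, it changes the prediction by $o(1)$ in mean. The classification error then tends to $e(q)$.

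**Step 4. Thresholding.** Suppose that $4q\mathcal C_\beta^2\tau>2$, and choose $\vartheta$ strictly between these two numbers. In the original model, form

$$S=\sqrt{d/n}\,\sum_\mu(2y_\mu-1)x_\mu u_\mu^\top,\qquad M_{ik}=\operatorname{sign}(S_{ik})\,\mathbf 1\{S_{ik}^2>\vartheta\log d\}.$$

Rotation invariance gives $\mathbb ES=\sqrt{n/d}\,(2\mathcal C_\beta\sqrt q+o(1))\,I$. Each entry of $\sqrt d\,(2y-1)xu^\top$ has second moment one and bounded subexponential norm.

By Chebyshev's inequality, $\mathbb P(M_{ii}\ne1)\to0$. By Chernoff's bound, $\mathbb P(M_{ik}\ne0)\le d^{-\vartheta/2+o(1)}$ for $i\ne k$. Hence $\mathbb E\|M-I\|_F^2=o(d)$, and $\mathbb E(x^\top(M-I)u)^2\to0$ on a fresh prompt.

The prediction $P_q(\sqrt q\,x^\top Mu)$ is invariant under signed permutations, and its errors tend to $h(q)$ and $e(q)$. Under full access, use $q'$ close to $q$. Finally,

$$\log2-h(q)=\frac12\int_0^qJ\le\frac{q\beta\mathcal C_\beta}2,$$

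which bounds the ratio of the two thresholds. This proves Result 3. ∎

## F Proof of the anisotropy bound

**Part (a).** In the rotated model, $\langle\widehat A,U\rangle/\langle\widehat A,\widehat A\rangle^{1/2}$ is bounded and tends to $a_1/\sqrt{a_2}$ in probability. Conditioning on the training set and applying Cauchy–Schwarz bounds its mean by $\sqrt{\kappa(n,0)}$ in absolute value. Step 4 of Appendix B gives $a_1^2/a_2\le\kappa_*$. By Appendix D, the matrix $M_t/d$ has $a_1=a_2=\kappa_t$, so the bound is sharp.

Put $s_*=\tau j(\kappa_*)\le\tau qJ(q)$. The inequality $\mathsf m(s_*)>1/(1+2s_*)$ gives $(1-\kappa_*)/\kappa_*>1/(2s_*)$. As $\tau\to\infty$, we have $s_*\to\infty$, $\kappa_*\to1$ and $s_*\mathsf m(s_*)\to\frac12$. This proves (a).

**Part (b).** We use a Fisher-information argument in the style of Taheri et al. (2021). We first restate Result 1 of Rysmakhanov et al. in rescaled variables. Put

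$$\Delta=\mathcal C_\beta^2+\frac1{2\alpha},\qquad b=a_1\sqrt\Delta,\qquad\nu^2=(a_2-a_1^2)\Delta.$$

Let $G_{\rm q}$ and $Z$ be jointly Gaussian with unit variances and correlation $\sqrt q$, and let $G_\perp$ be an independent standard Gaussian. Let $Y\sim\operatorname{Bernoulli}(\sigma(\beta G_{\rm q}))$ and $R=bZ+\nu G_\perp$. For their susceptibility $s>0$, define $R_s$ by $R_s+s(\sigma(R_s)-Y)=R$. With $\chi=\mathbb E[\partial R_s/\partial R]$ and $\lambda'=s\lambda/\Delta$, their equations are

$$\chi-\lambda'=1-\frac1\tau,\qquad\mathbb E[R_sZ]=b(1+\lambda'),\qquad\mathbb ER_s^2=b^2(1+2\lambda')+\nu^2(\chi+\lambda').$$

The variable $D=R_s-R$ is a nonzero function of $(Y,R)$. Stein's lemma gives $\mathbb E[R_sG_\perp]=\nu\chi$, and so

$$\mathbb E[DZ]=\lambda'b,\qquad\mathbb E[DG_\perp]=\nu\Big(\lambda'-\frac1\tau\Big),\qquad\mathbb ED^2=\frac{\nu^2}\tau.$$

In particular, $\nu>0$. Put $\kappa=a_1^2/a_2=b^2/(b^2+\nu^2)$ and

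$$Z'=\frac{\nu Z-bG_\perp}{\sqrt{b^2+\nu^2}},\qquad\text{so that}\qquad(\mathbb E[DZ'])^2=\frac{\kappa\nu^2}{\tau^2}.$$

The Gaussian $Z'$ is independent of $R$ and has covariance $\sqrt{q(1-\kappa)}$ with $G_{\rm q}$. Integration by parts gives

$$\mathbb E[Z'\mid Y,R]=\sqrt{q(1-\kappa)}\;f_{q\kappa}\big(Y,\mathbb E[G_{\rm q}\mid R]\big),$$

whose second moment is $(1-\kappa)j(\kappa)$. Cauchy–Schwarz now yields

$$\frac\kappa{1-\kappa}\le\tau j(\kappa)\le\tau qJ(q).$$

This is the second assertion of (b).

With $s'=\tau j(\kappa)$, it also gives $1-\kappa\ge1/(1+s')>\mathsf m(s')$. Thus $\tau(1-\kappa)j(\kappa)>s'\mathsf m(s')$. The difference of the two sides decreases strictly in $\kappa$ and vanishes at $\kappa_*$, so $\kappa<\kappa_*$. ∎
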